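\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumption}{A1}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\risk}{\mathscr R}
\newcommand{\be}{\mathbf e}
\newcommand{\bxi}{\boldsymbol\xi}

\title{Propagation of Chaos for SGD in High Dimension:\\
Sampling Noise Drives Wide Networks to the Global Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Stochastic Gradient Descent (SGD) for a two-layer network whose width $N$ and input dimension $d$ both grow. De Bortoli, Durmus, Fontaine and \c{S}im\c{s}ekli proposed that, for large stepsizes, the noise of SGD survives in the mean-field limit as a McKean--Vlasov diffusion and may help optimization. Their theorems concern a continuous model in which each neuron has its own Brownian motion, whereas SGD shows the same sample to every neuron. We prove both predictions for the algorithm itself, on Gaussian single-index problems with an activation of information exponent $q\ge3$, at every polynomial width. The neurons become independent copies of an explosive McKean--Vlasov diffusion, which determines the whole learning curve. With a constant stepsize, the risk of this diffusion always converges to the global minimum, while the small-stepsize limit can stay away from it. Where both converge, the noise can turn a polynomial rate into an exponential one, or change the scaling law from $t^{-2/(q-1)}$ to $t^{-q/(q-1)}$.
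\end{abstract}

\section{Introduction}

Wide two-layer networks are among the few feature-learning models whose training can be described exactly. As the number of neurons grows, SGD converges to a mean-field ordinary differential equation (ODE) \cite{MMN,CB,SS}. The randomness of the samples leaves no trace in this limit. Guarantees of global convergence often restore it by hand, adding independent Gaussian noise to every neuron \cite{MMN,Chizat}.

De Bortoli, Durmus, Fontaine and \c{S}im\c{s}ekli \cite{DDFS} asked whether SGD can supply this noise by itself. They took a stepsize proportional to $N^\beta$ and modeled SGD by a particle system with one Brownian motion per neuron. They proved that this system converges to the usual ODE if $\beta<1$, and to a McKean--Vlasov diffusion if $\beta=1$. Three questions were left open. Is such a diffusion the limit of the actual algorithm? How does it behave at large times? Does it minimize the risk better than the ODE?

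The first question is not only a matter of discretization, because all neurons are updated with the same sample. In fixed dimension and with $\beta=1$, the limiting empirical measure after one step is the image of the initial law by a map that depends on this sample. It is in general random, so the neurons do not become independent. Accordingly, the rigorous diffusion approximations in fixed dimension are driven by a common noise \cite{GGK,GKK}.

In this paper we show that high dimension restores independence, and we answer the three questions for single-index models, a standard benchmark for feature learning. Our first result identifies two regimes for discrete SGD with no added noise. For $\beta<1$ the limit is an ODE. For $\beta=1$ it is a McKean--Vlasov diffusion with \emph{independent} Brownian motions, in which a neuron explodes when it finds the hidden direction. Our second result shows that this diffusion reaches the global minimum of the risk, including in cases where the ODE does not, and it compares the rates of convergence.

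We do not cover the general models of \cite{DDFS}. The outer weights are fixed, as they are there. In addition, the inputs are Gaussian, the label depends on one direction, and the activation has no Hermite component of degree below three.

\section{Overparametrized Neural Networks in High Dimension}

For unit vectors $w_1,\dots,w_N\in\R^d$, consider the network and the risk
\[
f(x)=\frac1N\sum_{k=1}^N\sigma(w_k\cdot x),\qquad \risk(w)=\E[(f(X)-Y)^2].
\]
Let $(H_j)_{j\ge0}$ be the orthonormal Hermite polynomials. All limits are taken as $d\to\infty$, under the following assumption.

\begin{assumption}
\begin{enumerate}
\item[(a)] $\sigma\in C^3(\R)$ is even or odd, and its derivatives have polynomial growth. Moreover $\sigma=\sum_{j\ge q}c_jH_j$ with $c_q\ne0$ and $q\ge3$.
\item[(b)] $X$ is standard Gaussian in $\R^d$ and $Z=u\cdot X$ for a unit vector $u$. The pair $(Z,Y)$ is independent of $X-Zu$, has finite moments of all orders, and its law does not depend on $d$. There is $\theta>0$ such that $\E[YH_j(Z)]=\theta c_j$ whenever $c_j\neq0$.
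\item[(c)] $d^{\varepsilon}\le N\le d^{1/\varepsilon}$ for some $\varepsilon\in(0,1]$.
\end{enumerate}
\end{assumption}

This covers a teacher $Y=\theta\sigma(Z)$ with or without centered label noise, for instance when $\sigma$ is $\tanh$ minus its linear component. For $\sigma=H_q$, it covers every single-index label with finite moments and $\E[YH_q(Z)]>0$, including binary labels. Set
\[
K(x)=\sum_jc_j^2x^j,\qquad a=qc_q^2,\qquad \zeta=Y-\theta\sigma(Z),\qquad \varsigma^2=\E[\zeta^2].
\]
For unit vectors $w,w'$ we have $\E[\sigma(w\cdot X)\sigma(w'\cdot X)]=K(w\cdot w')$ and $\E[\zeta\sigma(w\cdot X)]=0$. Hence every network satisfies
\[
\risk(w)=\varsigma^2+\E[(f(X)-\theta\sigma(Z))^2]\ \ge\ \risk^\star:=\varsigma^2+K(1)(\theta-1)_+^2 .
\]

Let $\gamma>0$, $\beta\in[0,1]$ and $\alpha\in[0,1)$, and define
\[
\gamma_N=\gamma N^{\beta-1},\qquad \eta=\gamma_Nd^{-q/2},\qquad h=\gamma_Nd^{1-q},\qquad \eta_n=\eta(1+nh)^{-\alpha}.
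\]
The initial weights are independent and uniform on the sphere. At step $n$ we draw one fresh sample $(X,Y)$, put $r=f(X)-Y$ and $z_k=w_k\cdot X$, and update every neuron by
\begin{equation}\label{eq:sgd}
w_k(n+1)=\frac{w_k+\eta_n\hat G_k}{|w_k+\eta_n\hat G_k|},\qquad \hat G_k=-r\,\sigma'(z_k)\,(X-z_kw_k).
\end{equation}
This is spherical SGD on the loss $r^2/2$ with stepsize $\gamma N^\beta d^{-q/2}(1+nh)^{-\alpha}$, so $\alpha$ and $\beta$ have the same meaning as in \cite{DDFS}. Time $t$ corresponds to $n_t=\lfloor t/h\rfloor$ steps.

We first derive the limit informally. Suppose that a fraction $\theta-e$ of the neurons is aligned with $u$, and that the others are nearly orthogonal to $u$ and to each other. Then $r\approx-(e\sigma(Z)+\zeta)$. Let
\[
b(e)=K'(1)\,\E[(e\sigma(Z)+\zeta)^2],\qquad \Sigma(e)=K'(1)\,\E[(e\sigma(Z)+\zeta)^2Z^2].
\]
Take $\alpha=0$, and consider the rescaled overlap $\xi_k=\sqrt d\,u\cdot w_k$ of a neuron that is not aligned. In one step, the gradient moves it by $hae\xi_k^{q-1}$ on average and the normalization by $-h\gamma_Nb(e)\xi_k/2$. The variance of the step is $h\gamma_N\Sigma(e)$. The steps of two such neurons have correlation about $K'(w_k\cdot w_l)/K'(1)$, which vanishes when they are orthogonal. The main work is to prove that they stay nearly orthogonal. The interaction between neurons has strength of order one and acts for a gradient-flow time of order $d^{q/2-1}$, so Gr\"onwall's lemma cannot be used for this.

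\section{Mean-Field Approximation and Propagation of Chaos}

Let $\bar\gamma=0$ if $\beta<1$ and $\bar\gamma=\gamma$ if $\beta=1$. Consider
\begin{align}
\dd\bxi_t&=\frac{a\,\be_t\,\bxi_t^{q-1}}{(1+t)^{\alpha}}\,\dd t-\frac{\bar\gamma\, b(\be_t)\,\bxi_t}{2(1+t)^{2\alpha}}\,\dd t+\frac{\sqrt{\bar\gamma\Sigma(\be_t)}}{(1+t)^{\alpha}}\,\dd B_t,\label{eq:mf}\\
\be_t&=\theta-\PP(\tau\le t).\label{eq:fix}
\end{align}
Here $\bxi_0$ is standard Gaussian, $B$ is an independent Brownian motion, and $\tau$ is the explosion time of $\bxi$. After $\tau$ the process stays at $\pm\infty$.

\begin{proposition}\label{prop:wp}
Assume \textup{A1}. There is a unique function $\be:\R_+\to[0,\theta]$ satisfying \eqref{eq:mf}--\eqref{eq:fix}. It is continuous, non-increasing and positive.
\end{proposition}

\begin{theorem}\label{thm:main}
Assume \textup{A1} and let $T>0$. Then, in probability,
\[
\sup_{t\le T}\big|\risk(w(n_t))-\varsigma^2-K(1)\be_t^2\big|\longrightarrow0 .
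\]
For every fixed $m$, the processes $(\arctan\xi_k(n_t))_{t\le T}$, $k=1,\dots,m$, converge jointly in law, for the uniform norm, to $m$ independent copies of $(\arctan\bxi_t)_{t\le T}$.
\end{theorem}

Thus $\beta<1$ gives a limit that is deterministic given its initial condition. With $\beta=1$, a single stream of samples produces an independent Brownian motion for each neuron. Both statements are proved in Appendix~\ref{sec:chaos}.

We now compare the two regimes at large times. Let $\mathcal E_t=\varsigma^2+K(1)\be_t^2-\risk^\star$ be the limiting excess risk. We write $\asymp$ for upper and lower bounds up to constants, valid for $t\ge1$.

\begin{theorem}\label{thm:long}
Assume \textup{A1}. If $\beta=1$ and $\alpha\le1/2$, then $\mathcal E_t\to0$ for all $\gamma>0$ and $\theta>0$. If $\beta<1$, $q$ is odd and $\theta>1/2$, then $\inf_t\mathcal E_t>0$. Moreover, $\mathcal E_t$ satisfies the following bounds.
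\begin{center}
\begin{tabular}{llccc}
\toprule
&&$\beta<1$, $q$ odd&$\beta<1$, $q$ even&$\beta=1$\\
\midrule
(i)&$\theta>1$, $\alpha=0$&$\asymp1$&$\asymp t^{-1/(q-2)}$&$\le C\exp(-ct)$\\
(ii)&$\theta=1$, $\varsigma=0$, $\alpha=0$&$\asymp1$&$\asymp t^{-2/(q-1)}$&$\asymp t^{-q/(q-1)}$\\
(iii)&$\theta=1$, $\varsigma>0$, $\alpha=1/2$&$\asymp1$&$\asymp t^{-1/(q-1)}$&$\asymp t^{-1}$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

The proof is in Appendix~\ref{sec:long}. Under the ODE, a neuron with a small initial overlap is slow, and for odd $q$ a neuron with a negative overlap never aligns. The noise keeps redrawing the overlaps, so each neuron has repeated chances to align. The two theorems give the following statement about the algorithm.

\begin{corollary}
Assume \textup{A1}, $\theta>1$ and $\alpha=0$. If $\beta=1$, there is $C$ such that for every $\epsilon\in(0,1/2)$, with probability tending to one, $\risk-\risk^\star\le\epsilon$ after $\lceil Cd^{q-1}\log(1/\epsilon)\rceil$ steps. If $\beta<1$ and $q$ is odd, then for every $T$, with probability tending to one, $\risk-\risk^\star\ge K(1)/5$ during the first $TN^{1-\beta}d^{q-1}$ steps.
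\end{corollary}

\paragraph{Relation to existing results.}
The two regimes, and the idea that the second one eases minimization, come from \cite{DDFS}. Equation \eqref{eq:mf} is formally the projection on $u$ of a spherical version of their diffusion. The information exponent and the scale $d^{q-1}$ for a single neuron are due to Ben Arous, Gheissari and Jagannath \cite{BGJ1}. The same authors obtained diffusion limits for finitely many rescaled summary statistics \cite{BGJ2}, and we borrow their rescaling of the overlap.

For wide networks on the time scale $d$, the noise enters the limit as a deterministic correction \cite{ASKL}. On longer scales, Glasgow, Wu and Bruna \cite{GWB} prove propagation of chaos at polynomial width for single-index models, and \cite{GB} gives weak bounds that are uniform in time. In both works the limit is the noiseless flow. Teachers with many neurons, which we do not treat, are studied in \cite{RNWL,BEVW} with stepsizes for which SGD follows the gradient flow, and in \cite{ZBG} at extensive width. We know of no published proof that plain SGD on a wide network has a McKean--Vlasov limit with independent Brownian motions, or of the separation in Theorem~\ref{thm:long}.

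Among our tools, the positivity of the interaction kernel is also exploited in \cite{GWB}. We identify the limit by Tanaka's pathwise method \cite{Tanaka}, and the time reversal in Lemma~\ref{lem:dual} is an instance of Siegmund duality \cite{Siegmund}.

\section{Conclusion}

On high-dimensional single-index problems, the sampling noise of SGD acts on each neuron as a separate Brownian motion. It changes the limit of the risk and the exponents of the learning curve. It remains open to treat several hidden directions, trained outer weights, and activations with components of degree one or two, for which the estimates below fail.

\begin{thebibliography}{99}\small
\bibitem{ASKL} L.~Arnaboldi, L.~Stephan, F.~Krzakala, and B.~Loureiro, ``From high-dimensional \& mean-field dynamics to dimensionless ODEs: A unifying approach to SGD in two-layers networks,'' in \emph{COLT}, 2023.
\bibitem{BEVW} G.~Ben Arous, M.~A. Erdogdu, N.~M. Vural, and D.~Wu, ``Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws,'' arXiv:2508.03688, 2025.
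\bibitem{BGJ1} G.~Ben Arous, R.~Gheissari, and A.~Jagannath, ``Online stochastic gradient descent on non-convex losses from high-dimensional inference,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
\bibitem{BGJ2} G.~Ben Arous, R.~Gheissari, and A.~Jagannath, ``High-dimensional limit theorems for SGD: Effective dynamics and critical scaling,'' \emph{Comm. Pure Appl. Math.}, vol.~77, 2024.
\bibitem{Chizat} L.~Chizat, ``Mean-field Langevin dynamics: Exponential convergence and annealing,'' \emph{Trans. Mach. Learn. Res.}, 2022.
\bibitem{CB} L.~Chizat and F.~Bach, ``On the global convergence of gradient descent for over-parameterized models using optimal transport,'' in \emph{NeurIPS}, 2018.
\bibitem{DDFS} V.~De Bortoli, A.~Durmus, X.~Fontaine, and U.~\c{S}im\c{s}ekli, ``Quantitative propagation of chaos for SGD in wide neural networks,'' arXiv:2007.06352, 2020.
\bibitem{EK} S.~Ethier and T.~Kurtz, \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
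\bibitem{GGK} B.~Gess, R.~Gvalani, and V.~Konarovskyi, ``Conservative SPDEs as fluctuating mean field limits of stochastic gradient descent,'' arXiv:2207.05705, 2022.
\bibitem{GKK} B.~Gess, S.~Kassing, and V.~Konarovskyi, ``Stochastic modified flows, mean-field limits and dynamics of stochastic gradient descent,'' arXiv:2302.07125, 2023.
\bibitem{GB} M.~Glasgow and J.~Bruna, ``Uniform-in-time weak propagation-of-chaos in shallow neural networks,'' arXiv:2605.22010, 2026.
\bibitem{GWB} M.~Glasgow, D.~Wu, and J.~Bruna, ``Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time,'' arXiv preprint, 2025.
\bibitem{MMN} S.~Mei, A.~Montanari, and P.-M. Nguyen, ``A mean field view of the landscape of two-layer neural networks,'' \emph{Proc. Natl. Acad. Sci.}, vol.~115, 2018.
\bibitem{RNWL} Y.~Ren, E.~Nichani, D.~Wu, and J.~D. Lee, ``Emergence and scaling laws in SGD learning of shallow neural networks,'' arXiv preprint, 2025.
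\bibitem{Siegmund} D.~Siegmund, ``The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes,'' \emph{Ann. Probab.}, vol.~4, 1976.
\bibitem{SS} J.~Sirignano and K.~Spiliopoulos, ``Mean field analysis of neural networks: A law of large numbers,'' arXiv:1805.01053, 2018.
\bibitem{Sznitman} A.-S. Sznitman, ``Topics in propagation of chaos,'' in \emph{\'Ecole d'\'et\'e de probabilit\'es de Saint-Flour XIX}, Springer, 1991.
\bibitem{Tanaka} H.~Tanaka, ``Limit theorems for certain diffusion processes with interaction,'' in \emph{Stochastic Analysis}, North-Holland, 1984.
\bibitem{ZBG} S.~Zhou, J.~Barbier, and S.~Goldt, ``Mesoscopic learning dynamics of extensive-width neural networks,'' arXiv:2610.23779, 2026.
\end{thebibliography}

\appendix

\section{Preliminaries}

\subsection{Notation}

We fix $T$, consider steps $n\le n_T$, and take $d$ large. The constants $c,C>0$ may depend on $T$, $\alpha$, $\beta$, $\gamma$ and the quantities in A1, but not on $d$ or $N$. The symbols $O$ and $o$ denote deterministic bounds, uniform over neurons and steps. We write $\E_n$ for the expectation given the past at step $n$, $\|\cdot\|_p$ for the corresponding $L^p$ norm, and $\Delta x=x(n+1)-x(n)$. Set
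\[
\kappa=\frac{\varepsilon}{8q},\qquad\rho=d^{-1/2+\kappa},\qquad S=d^{q/2-1}.
\]
We will often use that
\[
\eta=Sh,\qquad \eta^2d=\gamma_Nh,\qquad c\eta\le\eta_n\le\eta\le Cd^{-3/2},\qquad S\rho^{q-2}=d^{(q-2)\kappa}.
\]
On $[-1,1]$ we have $K'(x)=ax^{q-1}(1+O(x^2))$ and $|K''(x)|\le C|x|^{q-2}$. If $x>0$ or $q$ is even, then $xK'(x)\ge a|x|^q$. The matrix
\[
K'_{kl}:=K'(w_k\cdot w_l)=\E_n[\sigma'(z_k)\sigma'(z_l)]
\]
is positive semidefinite. Finally, let
\[
m_k=u\cdot w_k,\qquad v_k=w_k-m_ku,\qquad y_{kl}=v_k\cdot v_l .
\]

\subsection{One step of SGD}

Write \eqref{eq:sgd} as
\begin{equation}\label{eq:step}
w_k(n+1)=(1-\delta_k)(w_k+\eta_n\hat G_k),\qquad\delta_k=1-(1+\eta_n^2|\hat G_k|^2)^{-1/2},
\end{equation}
and let $\bar\delta_k=\E_n\delta_k\ge0$. By Minkowski's inequality $\|r\|_p\le C_p$, whatever the weights. Hence $\|\hat G_k\|_p\le C_p\sqrt d$, $\|\delta_k\|_p\le C_p\eta^2d$, and $\|x\cdot\hat G_k\|_p\le C_p|x|$ for any vector $x$ known at step $n$.

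On the sphere, $-\E_n[r\sigma(w\cdot X)]=\theta K(u\cdot w)-N^{-1}\sum_lK(w_l\cdot w)$. Taking the spherical gradient at $w_k$ gives $\E_n\hat G_k=G_k-\lambda_kw_k$, where
\[
G_k=\theta K'(m_k)u-\frac1N\sum_{l\ne k}K'_{kl}w_l,\qquad\lambda_k=w_k\cdot G_k .
\]
With $g_k=u\cdot G_k$, we obtain
\begin{align}
\Delta m_k&=\eta_n(g_k-\lambda_km_k)-\bar\delta_km_k+O(h\eta)+\Delta M_k,\label{eq:m}\\
\Delta v_k&=-\eta_n\Big(\lambda_kv_k+\frac1N\sum_{l\ne k}K'_{kl}v_l\Big)+O(h)+\Delta M_k^v,\label{eq:v}
\end{align}
where $M_k$ and $M_k^v$ are the martingale parts of $m_k$ and $v_k$. Let $M_{kl}$ be that of $y_{kl}$. For any of these martingales $M$, define $\chi[M]$ by $\chi(0)=0$ and $\Delta\chi=-\eta\chi+\Delta M$.

\begin{lemma}\label{lem:good}
Let $\mathcal G$ be the event that, for all $k\ne l$ and $n\le n_T$,
\[
|m_k(0)|,\ |y_{kl}(0)|,\ |M_k|,\ |M_{kl}|\le\rho d^{-\kappa/2},\qquad|\chi[M_{kl}]|\le\rho d^{-1/4},\qquad|\chi[M^v_k]|\le d^{-1/4+\kappa}.
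\]
Then $\PP(\mathcal G)\to1$. The martingale bounds hold with probability tending to one uniformly in the initial weights.
\end{lemma}

\begin{proof}
The initial overlaps have $L^p$ norm at most $C_pd^{-1/2}$. The increments of $M_k$ and $M_{kl}$ have norm at most $C_p\eta$, and those of $M_k^v$ at most $C_p\eta\sqrt d$. By Burkholder's inequality, $M_k$ and $M_{kl}$ have norm at most $C_p\eta\sqrt{n_T}\le C_pd^{-1/2}$. Likewise $\chi[M_{kl}]$ has norm at most $C_p\sqrt\eta$, and $\chi[M_k^v]$ at most $C_p\sqrt{\eta d}$. There are polynomially many indices, so Markov's inequality with $p$ large and a union bound conclude.
\end{proof}

\section{Technical results}

Let $\omega_k(n)=\max\{\rho,\max_{j\le n}|m_k(j)|\}$, which is non-decreasing in $n$. A neuron is \emph{dormant} if $\omega_k=\rho$, and \emph{active} otherwise. An active neuron is \emph{aligned} if $\omega_k\ge1/2$, and \emph{in transit} otherwise.

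Let $\theta-e_n$ be the fraction of active neurons. Let $\phi_n$ be the fraction of neurons that are active at step $n$ and were not yet aligned at step $n-\lceil1/\eta\rceil$. Define
\[
\psi=\frac1N\sum_{l\text{ not aligned}}\omega_l,\qquad V^2=\frac1N\sum_{l\text{ aligned}}|v_l|^2,\qquad Q_k^2=\frac1N\sum_{l\text{ aligned},\ l\ne k}y_{kl}^2,
\]
and $\vartheta=\phi+V+\rho+N^{-1/2}$. Note that $\psi\le\rho+\phi$.

Let $e_\star=\be_T/2$. It is positive by Proposition~\ref{prop:wp}, whose proof does not use this section. Let $\phi_\star\in(0,1)$ be a small constant, on which $c$ and $C$ do not depend, and set
\[
n_\star=n_T\wedge\min\{n:\ e_n<e_\star\text{ or }\phi_n>\phi_\star\}.
\]
We say that $\mathsf P(n)$ holds if, at step $n$:
\begin{enumerate}
\item[(P1)] $|y_{kl}|\le2\omega_k$ for all $k\ne l$;
\item[(P2)] $V\le\phi_\star^{1/4}$, and $Q_k\le\phi_\star^{1/4}\omega_k$ for all $k$;
\item[(P3)] every active neuron has $|m_k|\ge\omega_k/2$, and has $m_k>0$ if $q$ is odd.
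\end{enumerate}

\begin{lemma}\label{lem:est}
Assume \textup{A1} and $\mathsf P(n)$. Then, for every $k$,
\begin{gather}
|g_k-e_nK'(m_k)|\le C\vartheta|m_k|^{q-1}+C\omega_k^{q-2}(\omega_k\psi+Q_k),\label{eq:g}\\
|\lambda_k|\le C\omega_k^q,\qquad|\lambda_k-m_kg_k|\le C\omega_k^{q-1}(\psi+V).\label{eq:lambda}
\end{gather}
If $k$ is not aligned and $l\ne k$, then
\begin{gather}
\Delta y_{kl}=-(\eta_n\lambda_k+\eta_n\lambda_l+\bar\delta_k+\bar\delta_l)y_{kl}-\frac{\eta_n}N\sum_{i\ne k,l}K'_{li}y_{ki}+R_{kl}+\Delta M_{kl},\label{eq:y}\\
|R_{kl}|\le C\eta\omega_k^{q-1}(\psi+V+N^{-1})+Ch(\omega_k^2+\omega_kN^{-1}+d^{-1/2}).\label{eq:R}
\end{gather}
Finally $\risk=\varsigma^2+K(1)e_n^2+O(\vartheta)$, and for dormant $k$ and $l$,
\begin{equation}\label{eq:cov}
\bar\delta_k=\tfrac12\eta_n^2d\,\big(b(e_n)+O(\vartheta)\big),\qquad\E_n[\Delta M_k\Delta M_l]=\eta_n^2\big(\mathbf 1_{k=l}\Sigma(e_n)+O(\vartheta)\big).
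\end{equation}
\end{lemma}

\begin{proof}
\emph{Drift.} By (P1), $|w_k\cdot w_l|\le3\min(\omega_k,\omega_l)$ for $k\ne l$. We have $g_k=\theta K'(m_k)-N^{-1}\sum_{l\ne k}K'_{kl}m_l$. The dormant $l$ contribute $O(\omega_k^{q-1}\psi)$. For active $l$, (P3) and the parity of $K$ give
\[
K'(m_km_l+y_{kl})\,m_l=K'(m_k)+O\big(|m_k|^{q-1}(1-|m_l|)\big)+O\big(\omega_k^{q-2}|y_{kl}||m_l|\big).
\]
Averaging, with $1-|m_l|\le|v_l|^2$, proves \eqref{eq:g}. The first bound in \eqref{eq:lambda} follows from the definition of $\lambda_k$. The second follows from $\lambda_k-m_kg_k=-N^{-1}\sum_{l\ne k}K'_{kl}y_{kl}$ and
\begin{equation}\label{eq:avg}
\frac1N\sum_{l\neq k}|y_{kl}|\le2\psi+V .
\end{equation}

\emph{Overlaps.} Expand $v_k(n+1)\cdot v_l(n+1)$ using \eqref{eq:step}. The first-order part of the conditional mean consists of the terms displayed in \eqref{eq:y} and of
\[
-\frac{\eta_n}N\Big(K'_{kl}|v_k|^2+\sum_{i\ne k}K'_{ki}\,v_i\cdot v_l\Big).
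\]
By \eqref{eq:avg}, this is bounded by the first term of \eqref{eq:R}. Since $|X|^2=d+O(\sqrt d)$ in every $L^p$, the rest of the mean is $\eta_n^2d\,\Gamma+O(hd^{-1/2})$, where $\Gamma=\E_n[r^2\sigma'(z_k)\sigma'(z_l)]$.

To bound $\Gamma$, let $U=v_k\cdot X/|v_k|$, a standard Gaussian independent of $(Z,Y)$. Let $r'=r-\sigma(z_k)/N$. For $i\ne k$, the coefficient of $U$ in $z_i$ is $O(\omega_k)$. Taylor's formula gives, in every $L^p$,
\[
r'^2\sigma'(z_l)=A_0+UA_1+O(\omega_k^2),\qquad\sigma'(z_k)=\sigma'(U)+m_kZ\sigma''(U)+O(\omega_k^2),
\]
where $(A_0,A_1,Z)$ is independent of $U$ and $A_1=O(\omega_k)$. Because $q\ge3$,
\[
\E\sigma'(U)=\E[U\sigma'(U)]=\E\sigma''(U)=0.
\]
So $r'^2$ contributes $O(\omega_k^2)$ to $\Gamma$. The remaining two terms are
\[
2N^{-1}\E_n[(\sigma\sigma')(z_k)\,r'\sigma'(z_l)]\qquad\text{and}\qquad N^{-2}\E_n[(\sigma^2\sigma')(z_k)\,\sigma'(z_l)].
\]
The same expansion at order zero shows that both are $O(\omega_k/N)$, because $\sigma\sigma'$ is odd and $\sigma'$ is centered. This proves \eqref{eq:R}.

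\emph{Noise.} We have
\[
r+e_n\sigma(Z)+\zeta=\frac1N\sum_{l\text{ dormant}}\sigma(z_l)+\frac1N\sum_{l\text{ active}}(\sigma(z_l)-\sigma(Z)).
\]
The first average has squared $L^2$ norm at most $K(1)/N+C\rho^q$. For active $l$, (P3) gives $\|\sigma(z_l)-\sigma(Z)\|_2^2=2K(1)-2K(m_l)\le C|v_l|^2$. So the right-hand side is $O(\vartheta)$ in $L^2$, which gives the risk.

For dormant $k$, in every $L^p$,
\[
\Delta M_k=-\eta_n\big(r\sigma'(z_k)Z+O(\rho)\big),\qquad\delta_k=\tfrac12\eta_n^2d\,\big(r^2\sigma'(z_k)^2+O(\rho)\big).
\]
For dormant $k\ne l$, the Gram--Schmidt procedure puts $(z_k,z_l)$ within $O(\rho)$ of a standard Gaussian pair independent of $(Z,Y)$. Since $\E\sigma'(U)=0$ and $\E\sigma'(U)^2=K'(1)$, we obtain \eqref{eq:cov}.
\end{proof}

The next result is the core of the proof. Its main idea is that the aligned neurons damp perturbations rather than amplify them.

\begin{proposition}\label{prop:boot}
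Assume \textup{A1} and let $\phi_\star$ be small enough. On $\mathcal G$, $\mathsf P(n)$ holds for all $n<n_\star$, and so do the following.
\begin{enumerate}
\item[(a)] Up to step $n_\star$, an active neuron keeps the sign of $m_k$, satisfies $|m_k|\ge\rho/2$, and spends at most $Cd^{-\kappa}/h$ steps in transit.
\item[(b)] $V(n)^2\le C\max_{j\le n}\phi_j+o(1)$ for $n<n_\star$, and $h\sum_{n<n_\star}\vartheta(n)=o(1)$.
\item[(c)] As long as $k$ is dormant and $n<n_\star$,
\begin{equation}\label{eq:xi}
\Delta\xi_k=h(1+nh)^{-\alpha}a\,(e_n+O(\vartheta))\,\xi_k^{q-1}-\bar\delta_k\xi_k+\sqrt d\,\Delta M_k+\mathrm{err}_n,
\end{equation}
where $\sum_n|\mathrm{err}_n|=o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
At step $0$ all neurons are dormant and $\mathsf P(0)$ holds. Let $n\le n_\star$ and assume $\mathsf P(j)$ for all $j<n$. For a sequence $x$, write $\langle x\rangle=h\sum_{j<n}x(j)$.

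\emph{Step 1: active neurons move quickly.} Let $k$ be active at a step $j<n$. For $\phi_\star$ small, \eqref{eq:g}, (P2), (P3) and $e_j\ge e_\star$ give $m_kg_k\ge c|m_k|^q$. With \eqref{eq:lambda}, this yields
\begin{equation}\label{eq:pos}
\lambda_l\ge c\quad\text{for aligned }l,\qquad\lambda_l\ge-C\phi_\star^{1/4}\quad\text{for all }l .
\end{equation}
If moreover $|m_k|\le3/4$, the drift in \eqref{eq:m} points away from zero and has size at least $c\eta|m_k|^{q-1}$. Here we used $h|m_k|\le Cd^{-\kappa}\eta|m_k|^{q-1}$.

The martingale $M_k$ is $o(\rho)$ throughout, and so is a single step of $m_k$. Hence $m_k$ keeps its sign, and
\[
|m_k(n)|\ge\min(\omega_k(n),3/4)-o(\rho)\ge\omega_k(n)/2.
\]
For the same reason, for any $x\ge\rho$, a neuron in transit has $\omega_k\in(x,2x]$ during at most $Cx^{2-q}/\eta$ steps. Summing over dyadic $x$, the following holds for sums over the steps $j<n$ at which $k$ is in transit:
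\begin{equation}\label{eq:transit}
\sum\eta\le C\rho^{2-q},\qquad\sum\eta\,\omega_k\le C\rho^{3-q}\log d,\qquad\sum\eta\,\omega_k^{q-1}\le C\omega_k(n).
\end{equation}
This gives (a) up to step $n$. Averaging over $k$ gives
\begin{equation}\label{eq:psi}
\langle\phi\rangle\le Cd^{-\kappa},\qquad\langle\psi\rangle\le C\rho\log d .
\end{equation}

\emph{Step 2: aligned neurons are damped.} Let $A_j$ be the symmetric matrix, indexed by the neurons aligned at step $j$, with diagonal entries $\lambda_l$ and off-diagonal entries $K'_{li}/N$. The matrix $(K'_{li})$ is positive semidefinite with diagonal $K'(1)$, and $N\to\infty$. So \eqref{eq:pos} shows that $A_j$ and $A_j+\lambda_kI$ have their spectrum in $[c,C]$, for every $k$.

We apply one argument to two families $(x_l)$ indexed by the aligned neurons. The first is $x_l=v_l$. The second is $x_l=y_{kl}/\omega_k(n')$, considered up to a step $n'\le n$ at which $k$ is not aligned. By \eqref{eq:v}, \eqref{eq:y} and \eqref{eq:R}, both satisfy
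\[
\Delta x_l=-\eta_j(Ax)_l+O(\eta f_j)+\Delta\tilde M_l,\qquad|\chi[\tilde M_l]|\le\bar\chi,
\]
with respectively
\begin{align*}
&A=A_j,&&f=\psi+S^{-1},&&\bar\chi=d^{-1/4+\kappa};\\
&A=A_j+\lambda_kI,&&f=\psi+V+\omega_kN^{-1}+S^{-1},&&\bar\chi=d^{-1/4}.
\end{align*}
When $l$ becomes aligned, $|x_l|\le3$, since one step changes $y_{kl}$ by $o(\rho)$.

Put $\tilde x_l=x_l-\chi[\tilde M_l]$, so that $\Delta\tilde x=-\eta_jA\tilde x+O(\eta(f_j+\bar\chi))$ in the norm $(N^{-1}\sum_l|\cdot|^2)^{1/2}$. Let $D_j$ be the squared norm of $\tilde x(j)$, and let $\pi_j$ be the fraction of neurons that become aligned at step $j$. Then $D_0=0$ and
\[
D_{j+1}\le(1-c\eta)D_j+C\eta(f_j^2+\bar\chi^2)+C\pi_{j+1}.
\]
The sum of $\pi$ over the $\lceil1/\eta\rceil$ steps ending at $j$ is at most $\phi_j$, and its total sum is at most one. Therefore
\[
D_j\le C\Big(\bar\chi^2+\max_{i<j}f_i^2+\max_{i\le j}\phi_i\Big),\qquad\langle D\rangle\le C\big(\bar\chi^2+\langle f^2\rangle+S^{-1}\big).
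\]
Apply the first bound to the two families in turn, and use $Q_k\le V$ when $k$ is aligned. For $j\le n$ we get
\begin{equation}\label{eq:VQ}
V(j)^2+Q_k(j)^2/\omega_k(j)^2\le C\max_{i\le j}\phi_i+o(1).
\end{equation}
If $n<n_\star$, this implies (P2) at step $n$. Now apply the second bound in the same way, using \eqref{eq:psi}. We get
\begin{equation}\label{eq:VQavg}
\langle V\rangle\le Cd^{-1/4+\kappa},\qquad\langle Q_k\mathbf 1_{k\text{ dormant}}\rangle\le C\rho\,d^{-1/4+\kappa}.
\end{equation}
Together with \eqref{eq:psi} and \eqref{eq:VQ}, this gives (b) up to step $n$.

\emph{Step 3: overlaps stay small.} Property (P1) is trivial if $k$ is aligned, so suppose that $k$ is not aligned at step $n$. We solve \eqref{eq:y} as a scalar linear recursion, with propagator
\[
P_j=\prod_{j<i<n}\big(1-\eta_i\lambda_k(i)-\eta_i\lambda_l(i)-\bar\delta_k(i)-\bar\delta_l(i)\big).
\]
By \eqref{eq:lambda}, \eqref{eq:pos} and \eqref{eq:transit}, the negative parts of $\eta_i\lambda_k$ and $\eta_i\lambda_l$ have sum at most $C$. So $(P_j)$ is bounded and has bounded total variation. By summation by parts, the initial value and the martingale contribute $o(\rho)$ to $y_{kl}(n)$.

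Consider $R_{kl}$. By \eqref{eq:psi} and \eqref{eq:VQavg}, the steps at which $k$ is dormant contribute at most
\[
C\rho\,d^{(q-2)\kappa}\big(d^{-1/4+\kappa}+N^{-1}\big)+C\big(\rho^2+\rho N^{-1}+d^{-1/2}\big)=o(\rho).
\]
By \eqref{eq:transit}, the steps at which $k$ is in transit contribute at most $(C\phi_\star^{1/4}+o(1))\,\omega_k(n)$.

For the last term, we separate dormant, transit and aligned $i$:
\[
\frac1N\sum_{i\ne k,l}|K'_{li}y_{ki}|\le C\rho^q+C\omega_l^{q-1}(\phi\,\omega_k+Q_k).
\]
If $l$ is aligned at step $j$, then $P_j\le C\exp(-c\eta(n-j))$. With \eqref{eq:transit} and $S\rho^{q-1}=o(1)$, this gives $\sum_j\eta P_j\,\omega_l(j)^{q-1}\le C$. So this term contributes at most $o(\rho)+C\phi_\star^{1/4}\omega_k(n)$. For $\phi_\star$ small, $|y_{kl}(n)|\le\omega_k(n)$, which proves (P1).

\emph{Step 4: dormant neurons.} Multiply \eqref{eq:m} by $\sqrt d$ and insert \eqref{eq:g} and \eqref{eq:lambda}. This gives \eqref{eq:xi}. By \eqref{eq:psi} and \eqref{eq:VQavg},
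\[
\sum|\mathrm{err}_j|\le C\sqrt d\,\big(S\rho^{q-1}d^{-1/4+\kappa}+S\rho^{q+1}+\eta\big)\le Cd^{q\kappa-1/4}\le Cd^{-1/8}.
\]
Suppose that $q$ is odd. While $\xi_k<0$, both drift terms in \eqref{eq:xi} are non-negative. So $\xi_k\ge-o(d^\kappa)$ up to and including the activation step, and a neuron can only become active with $m_k>0$. With Step 1, this proves (P3) and completes the induction.
\end{proof}

\section{Propagation of chaos}\label{sec:chaos}

\subsection{Existence of solutions to the mean-field SDE}

For a measurable $e:[0,T]\to[0,\theta]$, let $\xi^e$ solve \eqref{eq:mf} with $e$ in place of $\be$. Let $F^e(t)$ be the probability that $\xi^e$ explodes by time $t$.

\begin{lemma}\label{lem:dual}
For all such $e,e'$ and all $s\le t\le T$,
\[
|F^e(t)-F^{e'}(t)|^2\le C\int_0^t|e-e'|^2,\qquad0\le F^e(t)-F^e(s)\le C\int_s^te .
\]
\end{lemma}

\begin{proof}
For odd $q$, explosion can only occur at $+\infty$. For even $q$, the two directions are equally likely. So it suffices to treat $\lim_{R\to\infty}\PP(\xi^e_t\ge R)$.

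The noise is additive, so the equation can be solved pathwise in both directions of time. Let $z$ be the backward solution with $z_t=R$. It can explode only if $q$ is odd, and only to $-\infty$, where we then keep it. Solutions do not cross, hence $\{\xi^e_t\ge R\}=\{\bxi_0\ge z_0\}$.

Let $\Psi$ be smooth and odd, with $\Psi'>0$ and $\Psi'(z)=|z|^{1-q}$ for $|z|\ge1$. Then $\ell=\Psi(\infty)$ is finite. The functions $z^{q-1}\Psi'$, $z\Psi'$, $\Psi''$ and $\Psi'$ all have derivative $O(\Psi')$. They are therefore Lipschitz functions of $y=\Psi(z)$, and we extend them by constants outside $(-\ell,\ell)$. By It\^o's formula in reversed time, $y$ solves an SDE with bounded Lipschitz coefficients. If $z$ explodes, the solution of this SDE stays in $(-\infty,-\ell]$ afterwards.

The function $\Phi(y)=\PP(\Psi(\bxi_0)\ge y)$ is also Lipschitz. Letting $R\to\infty$, the probability of interest equals $\E\Phi(y_0)$, where $y_t=\ell$. Since $b$, $\Sigma$ and $\sqrt\Sigma$ are Lipschitz on $[0,\theta]$, the first bound is the usual stability estimate for Lipschitz SDEs.

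The last three of the four functions vanish at $\ell$, and the first one is multiplied by $e$. Hence $\E|y_s-\ell|^2\le C(\int_s^te)^2$. Comparing with the solution started from $\ell$ at time $s$ gives the second bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wp}]
By Lemma~\ref{lem:dual} and Picard iteration, the equation $e=(\theta-F^e)_+$ has a unique solution on each interval $[0,T]$. It is continuous and non-increasing. If it had a first zero $t_0$, then $e(s)=F^e(t_0)-F^e(s)\le C\int_s^{t_0}e$ for $s\le t_0$. This would force $e(0)=0$, whereas $e(0)=\theta$.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: independent Brownian motions.} Set $B_k(0)=0$. If $n<n_\star$, $\mathsf P(n)$ holds and $k$ is dormant, set
\[
B_k((n+1)h)-B_k(nh)=\frac{\sqrt h\,\Delta M_k}{\eta_n\sqrt{\Sigma(e_n)}} .
\]
Otherwise, let this increment be an independent centered Gaussian of variance $h$. Interpolate linearly. The function $\Sigma$ is bounded below on $[e_\star,\theta]$, because $\E[(e\sigma(Z)+\zeta)^2]\ge K(1)e^2$ and $Z\ne0$ almost surely.

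The increments are martingale differences with fourth moments at most $Ch^2$. By \eqref{eq:cov} and Proposition~\ref{prop:boot}(b), on $\mathcal G$ the predictable covariation of $B_k$ and $B_l$ is $\mathbf 1_{k=l}\,t+o(1)$. These two properties imply that $(B_1,\dots,B_m)$ converges to a standard Brownian motion in $\R^m$ \cite[Theorem 7.1.4]{EK}. This also holds conditionally on any initial weights allowed by $\mathcal G$. So the pairs $(\xi_k(0),B_k)$, $k\le m$, converge to independent copies of $(\bxi_0,B)$. The $N$ pairs are exchangeable, so their empirical measure converges in probability to the law of $(\bxi_0,B)$ \cite[Proposition 2.2]{Sznitman}.

\emph{Step 2: pathwise limit.} Passing to a subsequence, we may assume that this convergence is almost sure and that $\mathcal G$ eventually holds. Fix such an outcome. By Helly's theorem, along a further subsequence, $hn_\star\to t_\star$ and $e_{n_t\wedge(n_\star-1)}\to\tilde e(t)$ for all $t$. Here $\tilde e$ is non-increasing with values in $[e_\star,\theta]$.

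The diffusion coefficient of $\xi^{\tilde e}$ has bounded variation in time. Integration by parts thus defines $\xi^{\tilde e}$, and its explosion time $\tilde\tau$, for every initial point $x$ and every continuous path $B$. Take any sequence of neurons $k=k(d)$ with $(\xi_k(0),B_k)\to(x,B)$. We claim that
\begin{equation}\label{eq:path}
\arctan\xi_k(n_t\wedge n_\star)\to\arctan\xi^{\tilde e}_{t\wedge t_\star}\quad\text{uniformly in }t .
\end{equation}
We also claim that, at step $n_t\wedge n_\star$, the neuron is eventually dormant if $\tilde\tau>t\wedge t_\star$, and eventually active if $\tilde\tau<t\wedge t_\star$.

The noise term in \eqref{eq:xi} is $(1+nh)^{-\alpha}\sqrt{\gamma_N\Sigma(e_n)}$ times the increment of $B_k$. These integrands converge pointwise and have uniformly bounded variation, so the accumulated noise converges uniformly to that of $\xi^{\tilde e}$. By \eqref{eq:cov}, Proposition~\ref{prop:boot}(b)--(c) and Gr\"onwall's lemma, $\xi_k$ converges uniformly on compact intervals before $\tilde\tau$.

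Now let $R$ be large compared with the accumulated noise. Once $\xi_k\ge R$, or $|\xi_k|\ge R$ if $q$ is even, the drift in \eqref{eq:xi} points outward with size at least $ch|\xi_k|^{q-1}$. The neuron then keeps $|\xi_k|\ge R/2$, and it becomes active within time $CR^{2-q}+o(1)$ unless $n_\star$ comes first. After that, Proposition~\ref{prop:boot}(a) applies. Letting $R\to\infty$ proves both claims.

\emph{Step 3: identification.} By Lemma~\ref{lem:dual}, $F^{\tilde e}$ is continuous. Step 2 and the convergence of the empirical measure therefore give
\[
e_{n_t\wedge n_\star}\to\theta-F^{\tilde e}(t\wedge t_\star),
\]
and the convergence is uniform by monotonicity. So $\tilde e$ solves \eqref{eq:fix} on $[0,t_\star)$. By uniqueness and continuity, $e_{n_t\wedge n_\star}\to\be_{t\wedge t_\star}\ge2e_\star$ uniformly.

By Proposition~\ref{prop:boot}(a), a neuron counted in $\phi_n$ became active during the last $Cd^{-\kappa}/h$ steps. Since $\be$ is continuous, $\max_{n\le n_\star}\phi_n\to0$. Neither stopping condition is met, so $n_\star=n_T$ for $d$ large. Proposition~\ref{prop:boot}(b) now gives $\max_{n<n_T}\vartheta(n)\to0$, and Lemma~\ref{lem:est} gives the limit of the risk.

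These limits do not depend on the subsequences, so they hold in probability. Replacing $T$ by $T+1$ covers the last step. Finally, Step 1, \eqref{eq:path} and the extended continuous mapping theorem give the joint convergence of $m$ neurons.
\end{proof}

\section{Long-time behavior}\label{sec:long}

In this section the constants do not depend on time. We write $p_t=\PP(\tau>t)=\be_t+1-\theta$.

\begin{lemma}\label{lem:expl}
Fix $L\ge1$. Let $\dd x=(A_tx^{q-1}-J_tx)\,\dd t+\sqrt{D_t}\,\dd B$, with deterministic coefficients $A_t,D_t\in[1/L,L]$ and $|J_t|\le L$. The following hold uniformly in the coefficients.
\begin{enumerate}
\item[(a)] From $x_0\ge R$, or $|x_0|\ge R$ if $q$ is even, the probability of explosion by time $1$ tends to one as $R\to\infty$. If $q$ is odd, $\sup_{x_0}\PP(x_1<-R)\to0$.
\item[(b)] From $|x_0|\le R$, the law of $x_1$ dominates $c_R$ times Lebesgue measure on $[-2R,2R]$, with $c_R>0$.
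\item[(c)] From any $x_0$, explosion occurs by time $3$ with probability at least $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiplying $x$ by $\exp(\int J)$, we may assume that $J=0$. With probability tending to one, the noise $M=\int\sqrt D\,\dd B$ stays in $[-R/4,R/4]$. Then, as long as $|x-M|\ge R/2$, the derivative of $x-M$ is comparable to $(x-M)^{q-1}$. This proves (a). For (b), kill the process outside $[-3R,3R]$, so that its drift is bounded, and apply Girsanov's theorem to the Brownian bridge. For (c), use (a) to leave $(-\infty,-R)$ when $q$ is odd, then (b) to reach $[R,2R]$ if necessary, and (a) again.
\end{proof}

We use (c) after rescaling. Suppose that, on an interval $I$, the coefficient of $\bxi^{q-1}$ in \eqref{eq:mf} is comparable to $A$ and the squared diffusion coefficient to $D\le CA$. Suppose also that the linear coefficient is $O(D)$. Take $(D/A)^{1/q}$ as the unit of space and $t_{A,D}=(D/A)^{2/q}/D$ as the unit of time. By (c) and the Markov property,
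\begin{equation}\label{eq:decay}
p_{\sup I}\le C\exp(-c|I|/t_{A,D})\,p_{\inf I}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
\emph{The case $\beta<1$.} Let $\Lambda_t=(q-2)a\int_0^t(1+s)^{-\alpha}\be_s\,\dd s$. Solving the ODE shows that $\tau\le t$ if and only if $\Lambda_t\bxi_0^{q-2}\ge1$. If $q$ is odd, then $p_t\ge1/2$. So $\be_t\ge\theta-1/2$, which exceeds $(\theta-1)_+$ when $\theta>1/2$.

If $q$ is even, then $p_t\asymp\Lambda_t^{-1/(q-2)}$. In case (i), $\Lambda_t\asymp t$ and $\mathcal E_t\asymp p_t$. If $\theta=1$, then $\be=p$, so $\Lambda_t'\asymp t^{-\alpha}\Lambda_t^{-1/(q-2)}$. This gives $\be_t\asymp t^{-(1-\alpha)/(q-1)}$.

\emph{Global convergence for $\beta=1$.} If $\be_t\to0$, then $\theta\le1$ and $\mathcal E_t\to0$. Otherwise $\be$ is bounded below. Apply \eqref{eq:decay} on $[t,2t]$ with $A=t^{-\alpha}$ and $D=t^{-2\alpha}$. Since $t_{A,D}=t^{2\alpha(1-1/q)}=o(t)$, we get $p_t\to0$, and again $\mathcal E_t\to0$. In case (i), $t_{A,D}=1$ and the decay is exponential.

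\emph{Upper bounds in (ii) and (iii).} Here $\be=p$. Let $\mu=q/(2q-2)$ in case (ii) and $\mu=1/2$ in case (iii). We must show that $\nu=(1+t)^\mu\be_t$ is bounded above and below.

Suppose that $\nu$ first reaches a large level $L$ at time $t$. On $[t/2,t]$, the function $\be$ then takes its values in $[\be_t,2\be_t]$. In case (ii), take $A=\be_t$ and $D=\be_t^2$, so that $t_{A,D}\le CL^{2/q-2}t$. In case (iii), $\Sigma$ is bounded below on $[0,1]$. Take $A=L/t$ and $D=1/t$, so that $t_{A,D}=L^{-2/q}t$. For $L$ large, \eqref{eq:decay} contradicts $\be_{t/2}\le2\be_t$. Hence $\nu\le C$.

\emph{Lower bounds in (ii) and (iii).} We use the time $s=\log(1+t)$. Set $x=(1+t)^{\mu/q}\bxi$ in case (ii), and $x=\bxi$ in case (iii). Then, respectively,
\begin{align*}
\dd x&=\big(a\nu x^{q-1}+(\mu/q-\iota_s)x\big)\dd s+\nu\sqrt{\gamma\Sigma(1)}\,\dd B,\qquad0\le\iota_s\to0,\\
\dd x&=\big(a\nu x^{q-1}-\gamma b(\be)x/2\big)\dd s+\sqrt{\gamma\Sigma(\be)}\,\dd B .
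\end{align*}
We prove two facts, for $s_0$ large.

First, if $\nu(s_0)\ge\nu_1>0$, then the law of $x_{s_0}$ dominates $c(\nu_1)\,\be(s_0)$ times Lebesgue measure on $[-1,1]$. Indeed, since $\be$ is non-increasing, $\nu\in[c\nu_1,C]$ on $[s_0-2,s_0]$, and Lemma~\ref{lem:expl} applies there. The surviving mass at $s_0-2$ is at most $C\be(s_0)/\nu_1$, and a mass $\be(s_0)$ survives until $s_0$. By (a), $\PP(|x_{s_0-1}|\le R)\ge\be(s_0)/2$ for some $R\ge1$ depending on $\nu_1$. Now apply (b).

Second, there is $\nu_0>0$ with the following property. If $\nu\le\nu_0$ on $[s_0,s_1]$ and $x_{s_0}$ is uniform on $[-1,1]$, then $x$ survives until $s_1$ with probability at least $c\exp(-\mu(s_1-s_0))$.

In case (iii), start by dropping the nonlinear term. For $R$ large, the resulting Ornstein--Uhlenbeck process started in $[-R,R]$ stays in $[-2R,2R]$ for a unit of time and ends in $[1-R,R-1]$, with probability at least $\exp(-\mu)$. For $\nu_0$ small, the nonlinear term moves such a path by at most $1$. Iterating gives the claim.

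In case (ii), let $z$ be the backward solution with $z_{s_1}=0$. In reversed time it has a restoring drift on $[-1,1]$ and a noise of size $O(\nu_0)$. For $\nu_0$ small, from $|z|\le1/4$ it stays in $[-1/2,1/2]$ for a unit of time and returns to $[-1/4,1/4]$, with probability at least $\exp(-\mu/2)$. So $|z|\le1/2$ on $[s_0,s_1]$ with probability at least $c\exp(-\mu(s_1-s_0)/2)$. On $[-1,1]$, the derivative of the forward drift is at most $\mu/q+C\nu_0\le\mu/2$. Hence, on this event, every forward solution starting within $\frac12\exp(-\mu(s_1-s_0)/2)$ of $z_{s_0}$ stays in $[-1,1]$. This gives the claim.

To conclude, fix a large $\bar s$ and let $s_1\ge\bar s$ with $\nu(s_1)<\nu_0$. Let $s_0$ be the last time in $[\bar s,s_1]$ at which $\nu=\nu_0$, or $s_0=\bar s$ if there is none. Apply the two facts with $\nu_1=\min(\nu_0,\nu(\bar s))$. They give $\be(s_1)\ge c\,\be(s_0)\exp(-\mu(s_1-s_0))$, and so $\nu(s_1)\ge c\nu_1$.
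\end{proof}

\end{document}
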